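# A Note on Iterated Error Bounds for Nonconvex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas showed that averaging a feasible and an infeasible solution of a mathematical program gives an upper bound on the optimal dual value. We study the best bound obtainable from $k$ points when the averaging is repeated and every intermediate average satisfies the constraints. We assume a compact domain, continuous data, and a Slater point. The bound then converges to the optimal dual value with error $O(1/k)$, and we find the sharp worst-case asymptotic constant for each number $r$ of constraints. For semialgebraic data, the error either decays at least geometrically or has exact order $k^{-\alpha}$ with $\alpha\ge1$ rational. For finite domains, the possible exponents are exactly the integers from $1$ to $r/2$. Under a nondegeneracy condition, the rate $O(k^{-\alpha})$, $\alpha\geq 1$, is equivalent to a Hoffman-like bound on componentwise ordered pairs of multipliers.

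**Keywords:** nonconvex programming, duality, error bounds, time-sharing, rate of convergence

## 1. Introduction

This note concerns the program

$$
\begin{aligned}&\text{minimize}&&f(x)\\&\text{subject to}&&x\in X,\quad g(x)\le0,\end{aligned}\tag{1}
$$

where $X\subset\Re^n$ and $g=(g_1,\dots,g_r)$. Vector inequalities are componentwise, and $\mu'z$ is the inner product. The optimal value is $f^*$. The Lagrangian, the dual function, and the optimal dual value are

$$
L(x,\mu)=f(x)+\mu'g(x),\qquad q(\mu)=\inf_{x\in X}L(x,\mu),\qquad q^*=\sup_{\mu\ge0}q(\mu).
$$

Let $x_F\in X$ be feasible and let $x_I\in X$ be infeasible with smaller cost. Bertsekas [2] proved that if $g(x_I)\le-\gamma g(x_F)$ with $\gamma\ge0$, then

$$
q^*\le\frac{\gamma f(x_F)+f(x_I)}{\gamma+1}.\tag{2}
$$

The reason is that the same average of the two constraint vectors is nonpositive. Only the values of $f$ and $g$ enter the argument, so this average can take over the role of $x_F$. It can be averaged with a third point, the result with a fourth, and so on. We ask how fast the bounds produced in this way can approach $q^*$.

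A *chain of length $k$* is a sequence $(x_1,t_1),\dots,(x_k,t_k)$ with $x_i\in X$, $t_i\ge0$, and

$$
z_l=\sum_{i=1}^l t_ig(x_i)\le0,\qquad l=1,\dots,k.\tag{3}
$$

We put $z_0=0$ and define

$$
f_k=\inf\Big\{\sum_{i=1}^kt_if(x_i)\ \Big|\ \text{(3) holds},\ \sum_{i=1}^kt_i=1\Big\},\qquad \epsilon_k=f_k-q^*.
$$

A step may use any point of $X$, so it may raise the cost in order to gain slack for later steps. We have

$$
f^*=f_1\ge f_2\ge\cdots\ge q^*,
$$

and $f_2$ is the smaller of $f^*$ and the infimum of the bounds (2).

A chain is also a schedule that operates at $x_i$ for time $t_i$. The vector $-z_l$ is then a stock of $r$ resources, which starts at zero and must remain nonnegative. Thus $f_k$ is the least average cost attainable with $k-1$ switches.

The following assumption is in force everywhere.¹

**Assumption 1.** The set $X$ is compact, $f$ and $g$ are continuous on $X$, and there is an $x_F\in X$ such that $s=-g(x_F)$ has positive components.

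Let

$$
\Delta=f(x_F)-q^*,\qquad \Gamma=\min\{\gamma\ge0\mid g(x)\le\gamma s\ \text{ for all }x\in X\}.
$$

So $\Gamma$ is the constant of [2], made uniform over $X$. For $\eta\ge0$, we introduce the ordered pairs of $\eta$-optimal multipliers and their largest separation:

$$
P(\eta)=\{(\mu,\nu)\mid \mu\ge\nu\ge0,\ \min\{q(\mu),q(\nu)\}\ge q^*-\eta\},\qquad D(\eta)=\max_{(\mu,\nu)\in P(\eta)}s'(\mu-\nu).
$$

Since $q(\mu)\le f(x_F)-s'\mu$, the set $P(\eta)$ is nonempty and compact, and

$$
D(\eta)\le\Delta+\eta.\tag{4}
$$

Our first result determines the worst case.

**Proposition 1.** *Under Assumption 1:*

*(a) For every integer $N\ge1$ and every $k\ge(r+1)N+1$, we have $\epsilon_k\le\Gamma\Delta/(\Gamma+N)$.*

*(b) We have*

$$
\limsup_{k\to\infty}k\epsilon_k\le\frac{r-1}{2}\,\Gamma D(0)\le\frac{r-1}{2}\,\Gamma\Delta.\tag{5}
$$

*(c) For every $r\ge2$ and $\Gamma>0$, there is a problem with finite $X$ and $\Delta=1$ for which $k\epsilon_k\to(r-1)\Gamma/2$.*

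The rate for an individual problem is governed by the function

$$
\psi(\delta)=\sup_{\mu\ge\nu\ge0}\ \min_{x\in X}\Big\{\min\{L(x,\mu),L(x,\nu)\}+\delta\sum_{j=1}^r(\mu_j-\nu_j)|g_j(x)|\Big\}-q^*.\tag{6}
$$

This is the value of a concave maximization in $2r$ variables. Its primal form, given in Section 3, splits an average into a part that accumulates slack and a part that may spend it. The accumulated slack must cover a fraction $\delta$ of the total turnover of each resource.

We write $a\asymp b$ when $a/b$ stays between two positive constants as $k\to\infty$, or as a continuous parameter decreases to $0$. Here and in $O(\cdot)$, constants may depend on the problem.

**Proposition 2.** *Let Assumption 1 hold, and let $X$, $f$, and $g$ be semialgebraic. Exactly one of the following is true.*

*(i) $\psi(\delta)=0$ for some $\delta>0$, and $\epsilon_k=O(\rho^k)$ for some $\rho\in(0,1)$.*

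*(ii) There is a rational number $\alpha\ge1$ such that*

$$
\epsilon_k\asymp\psi(1/k)\asymp k^{-\alpha}.\tag{7}
$$

*Every rational $\alpha\ge1$ occurs with $r=2$. If $X$ is finite, then $\alpha$ in (ii) is an integer with $\alpha\le r/2$, and every integer from $1$ to $r/2$ occurs.*

In particular, Proposition 2 covers bounded mixed-integer polynomial programs with a Slater point. For finite $X$, the proof identifies $\alpha$ through a sequence of linear programs.

## 2. Relations to Hoffman-like bounds and earlier work

Hoffman's bound [5] states that the distance from a point to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. In [2], bounds of this type are tied to boundedness of multipliers, and are contrasted with (2), which needs no multiplier. Once (2) is iterated, the two kinds of bound become closely related. Let

$$
K(\epsilon)=\min\{k\mid\epsilon_k\le\epsilon\}.
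$$

**Proposition 3.** *Let Assumption 1 hold, and let $\mu^*$ be a dual optimal solution.*

*(a) There is a constant $C$ such that*

$$
K(\epsilon)\le C\int_\epsilon^1\frac{D(\eta)}{\eta^2}\,d\eta,\qquad 0<\epsilon\le\tfrac12.
$$

*(b) Suppose that no $g_j$ vanishes at any minimizer of $L(\cdot,\mu^*)$ over $X$. Then there is a $c>0$ such that*

$$
K(\epsilon)\ge c\,\frac{D(\epsilon)}{\epsilon},\qquad 0<\epsilon\le\tfrac12.
$$

*(c) Suppose that no minimizer of $L(\cdot,\mu^*)$ over $X$ is feasible. Then $\epsilon_k\ge c\rho^k$ for all $k$, for some $c>0$ and $\rho\in(0,1)$.*

No semialgebraic structure is needed here. Under the condition in (b), it follows that for every real $\alpha\ge1$, the rate $\epsilon_k=O(k^{-\alpha})$ holds **if and only if**, for some constant $C$,

$$
\|\mu-\nu\|\le C\eta^{1-1/\alpha}\qquad\text{for all }\eta\in(0,1],\ (\mu,\nu)\in P(\eta).\tag{8}
$$

The "if" part requires only Assumption 1. Some extra condition is necessary for the converse, since a convex program has $f_1=q^*$ regardless of $D$.

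If $D(\eta)=O(\eta)$, part (a) gives geometric convergence. This does not require a unique multiplier. For example, let $X$ be finite and suppose that no two distinct dual optimal solutions are comparable. Hoffman's bound for the polyhedron $P(0)$ then gives $D(\eta)=O(\eta)$.

We now compare these results with earlier ones. If (3) is imposed only for $l=k$, then $r+1$ points attain $q^*$. This is the classical equivalence of dualization and convexification (see, e.g., [7]). The rates above therefore measure the cost of keeping the intermediate averages feasible.

Supittayapornpong, Huang, and Neely [10] approach the convexified value by time averages over a nonconvex set. Their algorithm uses $O(\epsilon^{-2})$ slots of equal length. This improves to $O(\epsilon^{-3/2})$ or $O(\epsilon^{-1})$ when the multiplier is unique and the dual function falls off at least quadratically or linearly from it. The use of dual growth in this way goes back to Huang and Neely [6]. In the three corresponding cases, Proposition 3 gives chains of length $O(\epsilon^{-1})$, $O(\epsilon^{-1/2})$, and $O(\log(1/\epsilon))$ that are exactly feasible at all times. It also dispenses with uniqueness and supplies a converse. The counts measure different things, however: our weights are free, and we do not count the work of finding the chain.

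For finite $X$, a chain is a run of a continuous Petri net [4] or of a constant-rate multi-mode system [1]. Those papers treat reachability and optimal scheduling, and [8] treats the computational complexity of adding switching costs. The device of cycling through small multiples of a combination (Lemma 1 below) is standard there. Proposition 1(a) follows directly from it, and is included as the baseline for the other results.

The closest analogue of Proposition 2 is a theorem of Zuleger [11]. It says that the longest run of a connected vector addition system with states, from initial counters of size $N$, has length either $\Theta(N^d)$ for an integer $d$ or at least exponential. Our recursion for finite $X$, and the example showing that each integer occurs, follow the pattern of that theory. In [11], however, the steps have fixed size and come from a finite set. We know of no earlier version of the constant in (5), the rate formula (7), or the equivalence (8).

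## 3. Proof of Propositions 1, 2, and 3

A *mixture* is a finitely supported function $p:X\to[0,\infty)$. Its weight is $w(p)=\sum_xp(x)$. For a scalar or vector function $b$ on $X$, we write $b(p)=\sum_xp(x)b(x)$. We use this notation for $g$ and for

$$
h(x)=f(x)-q^*,\qquad a(x)=(|g_j(x)|)_{j=1}^r,\qquad g^+(x)=(\max\{0,g_j(x)\})_{j=1}^r.
$$

Let $u_0$ be the unit weight at $x_F$, so that $g(u_0)=-s$ and $h(u_0)=\Delta$.

By weak duality, $g(p)\le0$ implies $h(p)\ge0$. Adding the terms of a chain gives a mixture $p$. If the chain has length at most $k$ and $p\ne0$, then

$$
\epsilon_k\le h(p)/w(p).\tag{9}
$$

By compactness, the infimum defining $f_k$ is attained.

### 3.1. Four lemmas

**Lemma 1.** *Let a chain end with constraint vector $z$, and let $p$ be a mixture of at most $m$ points. Suppose that $\sigma\ge0$ and an integer $N\ge1$ satisfy*

$$
z\le-\sigma,\qquad z+g(p)\le-\sigma,\qquad g^+(p)\le N\sigma.
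$$

*Then $p$ can be appended to the chain using at most $Nm$ terms.*

**Proof:** Append the terms of $p/N$, and do this $N$ times. Each round starts at a convex combination of $z$ and $z+g(p)$, which is at most $-\sigma$. Within a round, the increase is at most $g^+(p)/N\le\sigma$. $\square$

For a continuous function $b:X\to[0,\infty)^r$, define $\psi_b(\delta)$ by (6) with $b_j(x)$ in place of $|g_j(x)|$. Thus $\psi=\psi_a$. Taking $\mu=\nu$ dual optimal shows that $\psi_b\ge0$. For a constant vector $\sigma\ge0$, we have

$$
\psi_\sigma(\delta)=\sup_{\eta\ge0}\ \max_{(\mu,\nu)\in P(\eta)}\{\delta\sigma'(\mu-\nu)-\eta\}.\tag{10}
$$

**Lemma 2.** *For $\delta>0$, $\psi_b(\delta)$ is the optimal value of the following problem over mixtures $u,v$:*

$$
\begin{aligned}&\text{minimize}&&h(u+v)\\&\text{subject to}&&w(u+v)=1,\quad g(u)\le-\delta\,b(u+v),\quad g(u+v)\le0.\end{aligned}\tag{11}
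$$

*If the value is finite, it is attained with $u+v$ supported on at most $2r+2$ points.*

**Proof:** Let $S\subset\Re^{2r+1}$ be the convex hull of the compact set

$$
\{(\theta g(x)+\delta b(x),\,g(x),\,h(x))\mid x\in X,\ \theta\in\{0,1\}\}.
$$

In a convex combination, assign the terms with $\theta=1$ to $u$ and the others to $v$. Problem (11) then becomes

$$
\min_{(y,z,t)\in S}\ \sup_{\lambda,\nu\ge0}\{t+\lambda'y+\nu'z\}.
$$

Since $S$ is compact and convex, the minimum and supremum can be interchanged ([9], Corollary 37.3.2). Setting $\mu=\nu+\lambda$ gives $\psi_b(\delta)$. The last assertion follows from compactness and Carathéodory's theorem. $\square$

**Lemma 3.** *For every $k$, we have $\epsilon_k\ge\psi(1/(2k))$.*

**Proof:** Take an optimal chain of total weight 1, and let $p_l$ be the mixture of its first $l$ terms. Put $u=(p_1+\dots+p_k)/k$ and $v=p_k-u\ge0$. Since $z_l$ and $z_{l-1}$ are nonpositive, $t_la(x_l)\le-z_l-z_{l-1}$. Summing over $l$ gives

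$$
a(u+v)\le-2\sum_{l=1}^kz_l=-2k\,g(u).
$$

So $(u,v)$ is feasible in (11) for $b=a$ and $\delta=1/(2k)$, and its cost is $\epsilon_k$. $\square$

The next lemma passes from solutions of (11) back to chains. It nests solutions of increasing weight, each of which uses the slack left by the preceding one.

**Lemma 4.** *Let $B\ge0$. For $l=1,\dots,M$, let $u_l,v_l$ be mixtures such that $p_l=u_l+v_l$ has weight 1 and at most $2r+2$ points. Suppose that, for some $\gamma_l\ge0$,*

$$
g(u_l)\le0,\qquad g(p_l)\le0,\qquad h(p_l)\le B2^{-l},\qquad g^+(p_l)\le-\gamma_l\,g(u_{l-1}).
$$

*Then*

$$
\epsilon_k\le(\Delta+2B)2^{-M}\qquad\text{for}\quad k\ge1+(4r+4)\sum_{l=1}^M(4\gamma_l+1).
$$

*One can always take $\gamma_1=\Gamma$.*

**Proof:** Put $U_l=4^lu_l$ and $V_l=4^lv_l$, and append these blocks in the order

$$
U_0,\ U_1,\dots,U_M,\ V_M,\dots,V_1.
$$

Let $l\ge1$. Immediately before and after $U_l$, and immediately before and after $V_l$, the constraint vector equals $g(U_{l-1})$ plus terms of the form $g(U_i)$ or $g(U_i+V_i)$. It is therefore at most $g(U_{l-1})$. Also, $g^+(U_l+V_l)\le-4\gamma_lg(U_{l-1})$. Hence Lemma 1 applies to both blocks, with $\sigma=-g(U_{l-1})$ and $N=\lfloor4\gamma_l\rfloor+1$.

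The mixture $p$ of the resulting chain satisfies $w(p)\ge4^M$ and $h(p)\le\Delta+2^{M+1}B$. Now apply (9). The last assertion holds because $g^+(p_1)\le\Gamma s$. $\square$

### 3.2. Proof of Proposition 1

Apply the minimax argument of Lemma 2 to the convex hull of $\{(g(x),h(x))\mid x\in X\}$. It gives a mixture $p$ with $w(p)=1$, $g(p)\le0$, and $h(p)=0$. Choose one with the smallest number $m$ of points. Call the points $x_1,\dots,x_m$ and their weights $t_1,\dots,t_m>0$.

For each dual optimal $\mu$,

$$
0\le\sum_it_i\big(L(x_i,\mu)-q^*\big)=\mu'g(p)\le0.
$$

Consequently,

$$
L(x_i,\mu)=q^*\ \text{ for all }i,\qquad \mu'g(p)=0.\tag{12}
$$

The vectors $(g(x_i),f(x_i))$ thus lie in a hyperplane of $\Re^{r+1}$ with normal $(\mu,1)$. Carathéodory's theorem gives $m\le r+1$. If $D(0)>0$, there are two such hyperplanes with linearly independent normals, and then $m\le r$.

*(a)* Start with $\Gamma u_0$ and append $N$ copies of $p$. This is a chain because $g^+(p)\le\Gamma s$ and $g(p)\le0$. The claim follows from (9).

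*(b)* Let $y_i=\sum_{l\le i}t_lg(x_l)$ for $i=0,\dots,m$. Let $\sigma$ be the componentwise maximum of these vectors, so that $0\le\sigma\le\Gamma s$. Slack $\sigma$ suffices for any number of copies of $p$. Define

$$
R=\max_{(\mu,\nu)\in P(0)}\sigma'(\mu-\nu).
$$

We show that $\limsup k\epsilon_k\le mR$, and then estimate $R$.

Let $\delta\Gamma\le1/2$. By (4), a nonnegative term in (10) satisfies $\eta\le\delta\Gamma(\Delta+\eta)$, and hence $\eta\le2\delta\Gamma\Delta$. The compact sets $P(\eta)$ decrease to $P(0)$ as $\eta\downarrow0$, so

$$
\limsup_{\delta\downarrow0}\psi_\sigma(\delta)/\delta\le R.\tag{13}
$$

Fix such a $\delta$, an optimal solution $(u,v)$ of (11) for $b=\sigma$, and a number $\xi>0$. Append in turn

$$
\xi u_0,\qquad u/\delta,\qquad N\text{ copies of }p,\qquad v/\delta.
$$

The copies of $p$ take $m$ terms each, since $g(u/\delta)\le-\sigma$. Before and after each of the blocks $u/\delta$ and $v/\delta$, the constraint vector is at most $-\xi s$. By Lemma 1, these two blocks take a number of terms independent of $N$. Letting $N\to\infty$ in (9), and using the monotonicity of $\epsilon_k$, we obtain

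$$
\limsup_{k\to\infty}k\epsilon_k\le m\big(\xi\Delta+\psi_\sigma(\delta)/\delta\big).
$$

Now let $\xi$ and $\delta$ tend to $0$. By (13), $\limsup k\epsilon_k\le mR$.

If $D(0)=0$, then $R=0$ and (5) follows. Otherwise, take $(\mu,\nu)\in P(0)$ with $\lambda=\mu-\nu\ne0$. By (12), $\lambda'y_i=0$ for all $i$. Moreover, $g_j(p)=0$ whenever $\lambda_j>0$. For each such $j$, the $j$th component of $y_i$ therefore returns to $0$ at $i=m$, and it equals $\sigma_j$ at some index $i(j)\in\{0,\dots,m-1\}$.

Place the indices $i=0,\dots,m-1$ on a circle of length 1, at the positions $t_1+\dots+t_i$. Let $\tau(i,l)\in[0,1)$ be the forward distance from $i$ to $l$. Since $g_j\le\Gamma s_j$ on $X$,

$$
\sigma_j-(y_i)_j\le\Gamma s_j\,\tau(i,i(j))\qquad\text{if }\lambda_j>0.
$$

Let $\pi_l$ be the sum of $\lambda_js_j/\lambda's$ over those $j$ with $i(j)=l$. The $\pi_l$ sum to 1, and for every $i$,

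$$
\lambda'\sigma=\lambda'(\sigma-y_i)\le\Gamma\,\lambda's\sum_l\pi_l\,\tau(i,l).
$$

Multiply by $\pi_i$ and sum over $i$. Since $\tau(i,l)+\tau(l,i)=1$ for $i\ne l$, we get

$$
\lambda'\sigma\le\frac{\Gamma\,\lambda's}{2}\Big(1-\sum_i\pi_i^2\Big)\le\frac{m-1}{2m}\,\Gamma D(0).
$$

Hence $mR\le(m-1)\Gamma D(0)/2$. Together with $m\le r$ and (4), this proves (5).

*(c)* Let $e_1,\dots,e_r$ be the unit vectors and let $e$ be their sum. Take $X=\{x_F,x^1,\dots,x^r\}$, with

$$
f(x_F)=1,\quad g(x_F)=-e,\qquad f(x^j)=0,\quad g(x^j)=\Gamma(e-re_j).
$$

The uniform mixture of the $x^j$ has $g=0$, so $q^*=0$ and $\Delta=1$.

An optimal chain of length $k$ and weight 1 puts weight $\epsilon_k$ on $x_F$. Moving all this weight to the front preserves (3). Number the remaining terms from 1, and extend them in both directions by terms of weight zero. Their weights $t_l$ vanish outside $1\le l\le k$ and sum to $1-\epsilon_k$.

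After any term $l$, the $r$ slacks are nonnegative and sum to $r\epsilon_k$. Until $x^j$ is next used, each term lowers the $j$th slack by $\Gamma$ times its weight. At least $r-i$ of the points $x^j$ are absent from the terms $l+1,\dots,l+i$. Therefore

$$
r\epsilon_k\ge\Gamma\sum_{i=1}^{r-1}(r-i)\,t_{l+i}.
$$

Summing over $l=2-r,\dots,k-1$ gives

$$
(k+r-2)\,\epsilon_k\ge\frac{r-1}{2}\,\Gamma(1-\epsilon_k).
$$

With (5), this shows that $k\epsilon_k\to(r-1)\Gamma/2$. $\square$

### 3.3. Proof of Proposition 3

*(a)* The function $D$ is nondecreasing. It is concave because $q$ is concave, and it is positive for $\eta>0$ because $q$ is continuous. Since $D(0)\ge0$, the ratio $D(\eta)/\eta$ is nonincreasing.

Put $\eta_l=2^{-l}$ and $\delta_l=\eta_l/D(\eta_l)$. Then $\delta_lD(\eta)\le\max\{\eta,\eta_l\}$ for all $\eta\geq 0$, so (10) gives $\psi_s(\delta_l)\le\eta_l$. Let $(u_l,v_l)$ be the solution of (11) supplied by Lemma 2 for $b=s$ and $\delta=\delta_l$. It satisfies $g(u_l)\le-\delta_ls$. Thus Lemma 4 applies with $B=1$ and $\gamma_l=\Gamma/\delta_{l-1}$ for $l\ge2$.

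Let $M$ be the least integer with $(\Delta+2)2^{-M}\le\epsilon$. It exceeds $M_0=\lfloor\log_2(1/\epsilon)\rfloor\ge1$ by a bounded amount. The numbers $1/\delta_l$ are at least $D(1)>0$, are nondecreasing, and at most double at each step. Hence, for a constant $C$ independent of $\epsilon$,

$$
K(\epsilon)\le C\sum_{l=1}^{M_0}\frac{D(\eta_l)}{\eta_l}\le2C\sum_{l=1}^{M_0}\int_{\eta_l}^{2\eta_l}\frac{D(\eta)}{\eta^2}\,d\eta\le2C\int_\epsilon^1\frac{D(\eta)}{\eta^2}\,d\eta.
$$

*(b)* Put $\ell(x)=L(x,\mu^*)-q^*\ge0$ and $\kappa(x)=\min_j|g_j(x)|/s_j$. By the hypothesis and compactness, $\beta=\min_X(\ell+\kappa)$ is positive.

Let $(\mu,\nu)$ attain $D(\epsilon)$, and use the ordered pair $(\mu+\mu^*)/2$, $(\nu+\mu^*)/2$ in (6). Both Lagrangians are then at least $q^*+(\ell(x)-\epsilon)/2$. If $\delta D(\epsilon)\le1$, it follows that

$$
2\psi(\delta)\ge\min_{x\in X}\{\ell(x)+\delta D(\epsilon)\kappa(x)\}-\epsilon\ge\beta\delta D(\epsilon)-\epsilon.
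$$

Take $k=\max\{K(\epsilon),\lceil\Delta+1\rceil\}$ and $\delta=1/(2k)$. By (4), $\delta D(\epsilon)\le1$. By Lemma 3, $\psi(\delta)\le\epsilon$. Thus $k\ge\beta D(\epsilon)/(6\epsilon)$. Since $k\le(\Delta+2)K(\epsilon)$, the claim follows.

*(c)* With $\ell$ as above, the number $\beta=\min_X(\ell+\max_jg_j^+)$ is now positive. Let $G=\max_{x,j}|g_j(x)|$. Take an optimal chain of length $k$ and weight 1, and put $T_l=t_1+\dots+t_l$. We have

$$
\sum_lt_l\ell(x_l)=\epsilon_k+(\mu^*)'z_k\le\epsilon_k,\qquad t_lg_j^+(x_l)\le-(z_{l-1})_j\le GT_{l-1}.
$$

So $\beta t_l\le\epsilon_k+GT_{l-1}$, and therefore

$$
\epsilon_k+GT_l\le(1+G/\beta)(\epsilon_k+GT_{l-1}).
$$

Since $T_0=0$ and $T_k=1$, we obtain $\epsilon_k\ge G(1+G/\beta)^{-k}$. $\square$

### 3.4. Proof of Proposition 2

We use three standard facts (see, e.g., [3]).

- A set defined by a first-order formula from semialgebraic data is semialgebraic.
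- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A real semialgebraic function on $(0,1]$ either vanishes near $0$, or equals $c\delta^\beta(1+o(1))$ as $\delta\downarrow0$, with $c\ne0$ and $\beta$ rational.

In this subsection, (11) is taken with $b=a$. The pair $(u_0,0)$ is feasible for $\delta\le1$, so $0\le\psi\le\Delta$ on $(0,1]$.

*The dichotomy.* Suppose that $\psi(\delta)=0$ for some $\delta>0$. In Lemma 4, use the same optimal solution of (11) at every level, with $B=0$ and $\gamma_l=1/\delta$ for $l\ge2$. This gives error at most $\Delta2^{-M}$ with $O(M)$ terms, which is case (i).

Otherwise $\psi$ is positive. It is semialgebraic by (6), so $\psi(\delta)\asymp\delta^\alpha$ with $\alpha$ rational. Lemma 3 gives $\epsilon_k\ge ck^{-\alpha}$ for large $k$, and Proposition 1(a) then forces $\alpha\ge1$.

For the upper bound, describe a solution of (11) by $2r+2$ points and their weights in $u$ and $v$. Choose an optimal solution $(u^\delta,v^\delta)$ that depends semialgebraically on $\delta$. Each component of $-g(u^\delta)$ is nonnegative, bounded, and semialgebraic. It therefore either vanishes near $0$ or is asymptotic to $c\delta^\beta$ with $c>0$ and $\beta\ge0$. Hence there are $\delta_0>0$ and $C$ such that

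$$
\psi(\delta)\le C\delta^\alpha,\qquad -g(u^{\tilde\delta})\le-2g(u^\delta)\qquad\text{for }0<\tilde\delta\le\delta\le\delta_0.
$$

Put $\delta_l=\delta_02^{-l/\alpha}$ and $(u_l,v_l)=(u^{\delta_l},v^{\delta_l})$ for $l\ge1$. For $l\ge2$,

$$
g^+(u_l+v_l)\le a(u_l+v_l)\le-\frac{g(u_l)}{\delta_l}\le-\frac{2g(u_{l-1})}{\delta_l}.
$$

Apply Lemma 4 with $B=C\delta_0^\alpha$ and $\gamma_l=2/\delta_l$ for $l\geq 2$. It gives error $O(2^{-M})$ with $O(2^{M/\alpha})$ terms. Thus $\epsilon_k=O(k^{-\alpha})$, which proves (7).

*Finite domains.* Let $X$ be finite, and suppose that case (ii) holds. For $Y\subset X$, consider the polyhedral cones of mixtures

$$
\mathcal U(Y)=\{p\mid p\text{ is supported in }Y,\ g(p)\le0\},\qquad \mathcal C(Y)=\{p\in\mathcal U(Y)\mid h(p)\le0\}.
$$

Start with $X_0=X$ and $J_0=\{1,\dots,r\}$, and define for $i\ge1$

$$
\begin{aligned}
I_i&=\{x\mid p(x)>0\text{ for some }p\in\mathcal C(X_{i-1})\},\\
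J_i&=\{j\mid g_j(u)<0\text{ for some }u\in\mathcal U(I_i)\},\\
X_i&=\{x\in I_i\mid g_j(x)=0\text{ for all }j\notin J_i\}.
\end{aligned}
$$

These sets can be found by linear programming. We have $X_i\subset I_i\subset X_{i-1}$ and $J_i\subset J_{i-1}$. The optimal mixture of Section 3.2 shows that $I_1\ne\emptyset$. Let $d$ be the number of nonempty sets $I_i$. We prove that $d\le r/2$ and that $\alpha=d$.

By adding elements of the cones, choose $p_i\in\mathcal C(X_{i-1})$ with support $I_i$, and $u_i\in\mathcal U(I_i)$ with $g_j(u_i)<0$ for all $j\in J_i$. Scale $u_i$ so that $u_i\le p_i$.

Suppose that $I_i\ne\emptyset$. If $X_i=I_i$, then $a(p_i)$ vanishes outside $J_i$. The pair $(u_i,p_i-u_i)/w(p_i)$ is then feasible in (11) for small $\delta$, with cost zero. This is excluded in case (ii). So some $g_j$ with $j\in J_{i-1}\setminus J_i$ is not identically zero on $I_i$.

Since $p_i\in\mathcal U(I_i)$ and $j\notin J_i$, we have $g_j(p_i)=0$. Hence $g_j(y)<0$ for some $y\in I_i$. If $j$ were the only element of $J_{i-1}\setminus J_i$, adding a small weight at $y$ to $u_i$ would give an element of $\mathcal U(I_i)$ with $g_j<0$, a contradiction. So $J_{i-1}\setminus J_i$ has at least two elements, and $d\le r/2$.

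For an upper bound on $\psi$, note that $a(p_i)$ vanishes outside $J_{i-1}$. Hence there is a $B>0$ with $a(p_i)\le-Bg(u_{i-1})$ for $i=1,\dots,d$. Put $p_0=u_0$ and, for $T\ge1$,

$$
p=\sum_{i=0}^dT^ip_i,\qquad u=\sum_{i=0}^dT^iu_i.
$$

Then $u\le p$, $g(p)\le0$, $a(p)\le-(1+BT)g(u)$, and $h(p)=\Delta$. By Lemma 2,

$$
\psi\Big(\frac1{1+BT}\Big)\le\frac{\Delta}{T^dw(p_d)}.
$$

Thus $\psi(\delta)=O(\delta^d)$.

For a lower bound, let $(u,v)$ be feasible in (11) with $\delta\le1$. Put $p=u+v$ and $E=h(p)\ge0$, and write $p[Y]$ for the weight of $p$ on $Y$. We claim that

$$
p[X\setminus I_i]=O(E\delta^{1-i}),\qquad p[X\setminus X_i]=O(E\delta^{-i}),\qquad i=1,\dots,d+1,\tag{14}
$$

with constants independent of $u$, $v$, and $\delta$. The second estimate is trivial for $i=0$. Assume that it holds for $i-1$.

By Hoffman's bound, the distance from $p$ to $\mathcal C(X_{i-1})$ is $O(E+p[X\setminus X_{i-1}])=O(E\delta^{1-i})$. All elements of that cone vanish outside $I_i$, which gives the first estimate.

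Since $u\le p$ and $g(u)\le0$, Hoffman's bound also places $u$ within $O(E\delta^{1-i})$ of $\mathcal U(I_i)$. On that cone, $g_j=0$ for $j\notin J_i$. Therefore

$$
\delta\,a_j(p)\le-g_j(u)=O(E\delta^{1-i}),\qquad j\notin J_i.
$$

Every point of $I_i\setminus X_i$ has $g_j\ne0$ for one of these $j$, so $p[I_i\setminus X_i]=O(E\delta^{-i})$. This completes the proof of (14).

Since $I_{d+1}=\emptyset$, the first estimate in (14) gives $1=O(E\delta^{-d})$. Hence $\psi(\delta)\asymp\delta^d$, and $\alpha=d$.

*Every integer $1\le d\le r/2$ occurs.* Let $X$ consist of $x_F$ and points $y_i^\pm$, $i=1,\dots,d$, with

$$
f(x_F)=1,\quad g(x_F)=-e,\qquad f(y_i^\pm)=0,\quad g(y_i^\pm)=\pm(e_{2i-1}-e_{2i})-\sum_{j>2i}e_j.
$$

Here $q^*=0$. By induction, $I_i=\{y_l^\pm\mid l\ge i\}$ and $J_i=\{j\mid j>2i\}$ for $1\le i\le d$, while $I_{d+1}=\emptyset$. The two estimates of $\psi$ above used only $I_d\ne\emptyset$ and $I_{d+1}=\emptyset$. So $\psi(\delta)\asymp\delta^d$, and case (ii) holds with $\alpha=d$.

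*Every rational $\alpha\ge1$ occurs with $r=2$.* The preceding example covers $\alpha=1$. Let $\alpha=n_1/n_2>1$, with $n_1$ and $n_2$ positive integers, and take

$$
X=\{-1,1\}\times[0,2],\qquad f(\omega,y)=y^{n_1},\qquad g(\omega,y)=(\omega-y^{n_2},\,-\omega-y^{n_2}).
$$

The point $(1,2)$ is a Slater point. For small $\mu\ge0$,

$$
q(\mu)=-|\mu_1-\mu_2|-(\alpha-1)\Big(\frac{\mu_1+\mu_2}{\alpha}\Big)^{\alpha/(\alpha-1)}.
$$

So $\mu^*=0$ is the unique dual optimal solution, and every $\eta$-optimal multiplier has norm $O(\eta^{1-1/\alpha})$. Pairs with $\nu=0$ and $\mu_1=\mu_2$ attain this order, so $D(\eta)\asymp\eta^{1-1/\alpha}$.

The minimizers of $L(\cdot,0)$ are $(\pm1,0)$, where $g=\pm(1,-1)$. Parts (a) and (b) of Proposition 3 now give $K(\epsilon)\asymp\epsilon^{-1/\alpha}$, that is, $\epsilon_k\asymp k^{-\alpha}$. $\square$

## Note

1. A point that is merely feasible cannot replace the Slater point. For $X=\{-1,0,1\}$, $f(x)=-x^2$, and $g(x)=(x,-x)$, a chain can put weight only on $0$. Thus $f_k=0$ for all $k$, whereas $q^*=-1$.
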